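\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,total={6.5in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notations*}{Notations}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}

\title[Inducing points for a polyharmonic kernel]{Inducing points for a polyharmonic kernel: a square-root law on the disc, and beyond boundary refinement on the ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

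\begin{abstract}
The sparse Gaussian process (SGP) method of Meng and Yang solves a nonlinear PDE at $N$ samples in a space generated by $M$ inducing points. We study how small $M$ can be for the polyharmonic kernel of order $m$ on the unit ball of $\R^d$ and a smooth solution.

On the disc we find the exact order. Take $m\ge4$, quasi-uniform samples, and a stable semilinear Dirichlet problem whose solution satisfies a generic nondegeneracy condition. To match the order of the error of the full Gaussian process method in $H^s$, $2\le s\le m$, one needs $M\gtrsim\sqrt N$ wherever the inducing points lie. With suitably scaled boundary and regularization terms, the SGP method reaches that accuracy on $O(\sqrt N)$ of the samples. Uniformly drawn inducing points need $M\gtrsim N$.

The optimal planar set refines a thin layer at the boundary. For $d\ge3$, the rate given by this refinement is still optimal in the norm of the kernel space, but not in $H^s$ when $m-s>d^2/(2d-4)$. There a cascade of inducing points improves the best approximation rate by a power of $M$ for every smooth function. The planar lower bound uses Carleson's outer functions, and the cascade uses the mechanism of Wolff's counterexamples for harmonic gradients.
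\end{abstract}

\maketitle

\section{Introduction}
This work determines, in a model setting, how far the sparse Gaussian process (SGP) method for nonlinear partial differential equations (PDEs) can be compressed. The Gaussian process (GP) method of \cite{CHOS} returns the function of least norm in a reproducing kernel Hilbert space (RKHS) that satisfies the PDE at $N$ samples. Convergence rates are proved in \cite{BCHOS}. Meng and Yang \cite{MY}, following \cite{Titsias}, restrict the search to a subspace $\U_Q$ generated by $M$ inducing points. They draw these points uniformly from the samples and observe that $M\approx N/2$ loses little accuracy. Their Problem~1 asks for the smallest subspace that keeps a given accuracy, and they leave better placement of the inducing points to future work. We consider the following version of these questions.

\begin{problem}\label{prob}
How many inducing points are needed for $\U_Q$ to approximate the solution as well as the GP method with $N$ samples, up to a constant factor? How many are needed if they are drawn uniformly?
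\end{problem}

We work on the unit ball with the polyharmonic (thin plate) kernel of order $m$, whose RKHS is $H^m$. This kernel belongs to the general framework of \cite{MY}. The experiments in that paper use analytic kernels, which our theorems do not cover.

The closest earlier results concern surface splines. In the absence of a boundary, centres of spacing $h$ approximate smooth functions in $L^2$ to order $h^{2m}$; see \cite{DR}. Johnson \cite{J1,J2} showed that a boundary lowers the order to $h^{m+1/2}$. His lower bound uses centres that stay away from the boundary. The recent inverse and saturation theorems of Wenzel \cite{Wenzel} concern quasi-uniform centres. Hangelbroek \cite{H1,H2} restored the order $h^{2m}$ by refining a thin layer at the boundary. Expressed in the number of centres, boundary refinement gives the $H^s$ error
\begin{equation}\label{refine}
M^{-\sigma/(d-1)}+M^{-(2m-s)/d},\qquad \sigma:=m-s+\tfrac12 .
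\end{equation}
To our knowledge, no better rate was known for centres in the closed domain, and no lower bound matched the first term for arbitrary centres. The difficulty is that a cluster of centres can produce a function that is small in a weak norm inside the domain and large outside. Whether this can be exploited turns out to depend on the dimension.

The main results are the following.
\begin{enumerate}
\item On the disc, for each smooth nondegenerate function and each $0\le s\le m$, any $M$ inducing points leave an $H^s$ error of at least $cM^{-\sigma}$. The points may cluster, depend on the function, and carry derivative functionals. Uniformly drawn points leave an error of at least $cM^{-\sigma/2}$ with high probability (Theorem~\ref{lower} and Corollary~\ref{lowcor}).
\item For stable semilinear Dirichlet problems, quasi-uniform samples and $m>2+d/2$, a suitably scaled SGP minimizer attains the rate of boundary refinement in $H^s$, $2\le s\le m$ (Theorem~\ref{solver}). For nondegenerate solutions on the disc, the two answers to Problem~\ref{prob} are therefore $\sqrt N$ and $N$. In the RKHS norm they are $N^{1-1/d}$ and $N$ in every dimension $d\ge2$ (Corollary~\ref{law}).
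\item If $d\ge3$ and $m-s>d^2/(2d-4)$, the best approximation rate is better than \eqref{refine} by a power of $M$, for every smooth function (Theorem~\ref{cascade}). We do not determine the optimal exponent in this range.
\end{enumerate}

Two ideas come from harmonic analysis. The planar bound uses a quantitative form of Carleson's construction of smooth analytic functions with prescribed boundary zeros \cite{Carleson}. The cascade starts from the fact that adding Riesz kernels can decrease an $L^q$ norm when $q$ is small. This mechanism is due to Wolff \cite{Wolff,BW} and was developed by Aleksandrov and Kargaev \cite{AK,A}.

Section~\ref{secSet} fixes the setting. Section~\ref{secLaw} treats the square-root law and Section~\ref{secHigh} higher dimensions. Section~\ref{secCon} lists open questions. The longer proofs are in the appendices.

\begin{notations*}
$\Omega$ is the open unit ball of $\R^d$, $d\ge2$, and $S=\partial\Omega$. The numbers $m>d/2$ and $0\le s\le m$ are integers, and $\sigma$ is as in \eqref{refine}. $\Pi_k$ denotes the polynomials of degree at most $k$, and $[\cdot,\cdot]$ a duality pairing. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the kernel, the target function, the PDE and the constant $n_0$ below. They never depend on the positions or the number of points.
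\end{notations*}

\section{The SGP Method with a Polyharmonic Kernel}\label{secSet}

\subsection{The Kernel and the Inducing Points}
Fix functions $\lambda_i\in C_c^\infty(\{|x|<1/2\})$ that form a basis of the dual of $\Pi_{m-1}$. Let $\mathcal B$ be the Hilbert space of functions on $\R^d$ with finite norm
\[
\|u\|_{\mathcal B}^2=\int_{\R^d}|\nabla^mu|^2+\sum_i[\lambda_i,u]^2 ,
\]
and let $K$ be its reproducing kernel. On bounded sets, $K(x,y)$ differs by a uniformly smooth function from $\Phi(x-y)$. Here $\Phi$ is the fundamental solution of $(-\Delta)^m$, a multiple of $|x|^{2m-d}$ for odd $d$ and of $|x|^{2m-d}\log|x|$ for even $d$. The RKHS $\U$ of $K$ on $\overline\Omega$ is $H^m(\Omega)$ with an equivalent norm. We identify each $u\in\U$ with its extension of least norm in $\mathcal B$, which is polyharmonic outside $\overline\Omega$.

For $w\in H^s(\Omega)^*$, let $\K w\in\U$ be its Riesz representer. Then $(-\Delta)^m\K w=w-\sum_i[\lambda_i,\K w]\lambda_i$ on $\R^d$, so elliptic regularity gives
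\begin{equation}\label{lift}
\|\K w\|_{H^{2m-s}(\{|x|<2\})}\lesssim\|w\|_{H^s(\Omega)^*}.
\end{equation}

Let $Y\subset\overline\Omega$ be a finite set of inducing points. As in \cite{MY}, each $y\in Y$ carries finitely many functionals $\delta_y\circ L\in\U^*$, and $\U_Q$ is the span of their representers. The differential operators $L$ have order less than $m-d/2$, hence at most $m-2$. We assume that the identity is among them at interior points. Set
\[
E_s(u,Y)=\inf_{v\in\U_Q}\|u-v\|_{H^s(\Omega)},\qquad E_s(u,M)=\inf_{\#Y\le M}E_s(u,Y).
\]
Our lower bounds hold for every choice of the operators. Our constructions use only the identity.

Let $u\in C^\infty(\overline\Omega)$. Its extension solves an exterior Dirichlet problem, so it is smooth up to $S$ from either side and $C^{m-1}$ across $S$. Green's formula gives smooth densities $f_u,g_0,\dots,g_{m-1}$ with
\begin{equation}\label{green}
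\langle u,\psi\rangle_{\mathcal B}=\LL_u(\psi):=\int_\Omega f_u\psi+\sum_{j=0}^{m-1}\int_Sg_j\,\partial_r^j\psi,\qquad\psi\in\mathcal B .
\end{equation}
Up to sign, $g_{m-1}$ is the jump of $\partial_r^mu$ across $S$.

\begin{hyp}\label{nondeg}
$u\in C^\infty(\overline\Omega)$, and $g_{m-1}$ is not the restriction to $S$ of a polynomial in $\Pi_{m-1}$.
\end{hyp}

This condition is generic. The function $u_0=(1-|x|^2)^m\operatorname{Re}(x_1+ix_2)^m$ extends by zero, and its jump is a spherical harmonic of degree $m$. So for any smooth $u$, the function $u+au_0$ satisfies Assumption~\ref{nondeg} for all but at most one $a\in\R$.

\subsection{The Solver}
Consider the Dirichlet problem
\begin{equation}\label{pde}
\mathcal Pu:=\Delta u-\tau(u,L_1u,\dots,L_Ju)-f=0\ \text{ in }\Omega,\qquad u=b\ \text{ on }S,
\end{equation}
where $\tau$ is smooth and the $L_i$ are directional derivatives.

\begin{hyp}\label{stable}
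We have $m>2+d/2$, and \eqref{pde} has a solution $u^*\in C^\infty(\overline\Omega)$. For every $R$ there is $C_R$ such that $\|u\|_\U\le R$ implies
\[
\|u-u^*\|_{H^2(\Omega)}\le C_R\big(\|\mathcal Pu\|_{L^2(\Omega)}+\|u-b\|_{H^{3/2}(S)}\big).
\]
\end{hyp}

\begin{remark}
This inequality holds for the model equation $\Delta u=u(\partial_1+\partial_2)u+f$ of \cite{MY}. Put $e=u-u^*$ and $a=(u+u^*)/2$. Then $\mathcal Pu=\Delta e-(\partial_1+\partial_2)(ae)$. The adjoint operator $\Delta+a(\partial_1+\partial_2)$ obeys the maximum principle, so this linear Dirichlet problem is invertible by the Fredholm alternative. The inverses are uniformly bounded because $a$ stays in a compact subset of $C^1(\overline\Omega)$.
\end{remark}

\begin{hyp}\label{samples}
The samples $X_\Omega\subset\Omega$ and $X_S\subset S$ are quasi-uniform with small spacing $h$. That is, each ball of radius $h$ centred in $\overline\Omega$ contains between $1$ and $n_0$ points of $X_\Omega$, and each one centred on $S$ contains between $1$ and $n_0$ points of $X_S$. The total number of samples is then $N\asymp h^{-d}$.
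\end{hyp}

We run the method of \cite{MY} with interior operators $\boldsymbol L=(\mathrm{Id},L_1,\dots,L_J,\Delta)$, boundary operator $h^{-2}\mathrm{Id}$, and regularization parameter $\gamma=h^{2m-4-d}$. Let $\mathcal V_x=\{z:z_{J+1}=\tau(z_0,\dots,z_J)+f(x)\}$. After minimizing over the slack variables, the SGP problem reads
\begin{equation}\label{sgp}
\min_{u\in\U_Q}\ \sum_{x\in X_\Omega}\dist(\boldsymbol Lu(x),\mathcal V_x)^2+h^{-4}\sum_{x\in X_S}|u(x)-b(x)|^2+\gamma\|u\|_\U^2 .
\end{equation}
The GP method minimizes $\|u\|_\U$ over $\U$ subject to \eqref{pde} at all samples. Its minimizers lie in the space $\U_Q$ with $Y=X_\Omega\cup X_S$ \cite{CHOS}.

\section{A Square-Root Law}\label{secLaw}

\subsection{Lower Bounds for Arbitrary Inducing Points}
The first theorem shows that the error is controlled from below by the number of inducing points in a thin open layer. Points on $S$ itself are not counted. The proof is in Appendix~\ref{appLow}.

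\begin{theorem}\label{lower}
Let $u$ satisfy Assumption~\ref{nondeg}, and suppose that $d=2$ or $s=m$. There are $\varepsilon\in(0,1/4)$ and $c>0$ with the following property. If $0<\ell\le\varepsilon$ and at most $\varepsilon\ell^{1-d}$ points of $Y$ lie in $\{1-\ell<|x|<1\}$, then $E_s(u,Y)\ge c\,\ell^{\sigma}$.
\end{theorem}

\begin{corollary}\label{lowcor}
Under the hypotheses of Theorem~\ref{lower}, the following bounds hold.
\begin{enumerate}
\item[(a)] $E_s(u,M)\gtrsim M^{-\sigma/(d-1)}$.
\item[(b)] Under Assumption~\ref{samples}, $E_s(u,X_\Omega\cup X_S)\gtrsim N^{-\sigma/d}$.
\item[(c)] Let $Y$ consist of any finite subset of $S$ and of $M$ points drawn uniformly from $\Omega$, or of $M\le\#X_\Omega$ points drawn uniformly from a set $X_\Omega$ as in Assumption~\ref{samples}. For $0<\delta<1$, we have $E_s(u,Y)\ge c_\delta M^{-\sigma/d}$ with probability at least $1-\delta$.
\end{enumerate}
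\end{corollary}

\begin{proof}
For (a), take $\ell=\varepsilon M^{-1/(d-1)}$. For (b), take $\ell=ah$ with $a$ small; the layer contains at most $Ch^{1-d}$ samples. For (c), take $\ell=aM^{-1/d}$ with $a\le\varepsilon$. The expected number of points in the layer is at most $CM^{1-1/d}$, where in the second case we use $h\lesssim M^{-1/d}$. By Markov's inequality, this number exceeds $\varepsilon\ell^{1-d}$ with probability at most $Ca^{d-1}/\varepsilon$.
\end{proof}

\subsection{The Error of the SGP Method with Boundary Refinement}
The next theorem shows that the nonlinear solver benefits fully from Hangelbroek's boundary refinement. It needs no more samples than the GP method. The proof is in Appendix~\ref{appSol}.

\begin{theorem}\label{solver}
Suppose that Assumptions~\ref{stable} and~\ref{samples} hold. There is a set $Y_h\subset X_\Omega$, independent of the PDE, with $\#Y_h\lesssim N^{1-1/d}$, such that for $Y\supset Y_h$ every minimizer $u^\dagger$ of \eqref{sgp} satisfies
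\[
\|u^\dagger-u^*\|_{H^s(\Omega)}\lesssim N^{-\sigma/d},\qquad 2\le s\le m .
\]
The minimizers of the GP method satisfy the same bound.
\end{theorem}

Combining Theorem~\ref{solver} with Corollary~\ref{lowcor} answers Problem~\ref{prob}.

\begin{corollary}\label{law}
Suppose that Assumptions~\ref{stable} and~\ref{samples} hold and that $u^*$ satisfies Assumption~\ref{nondeg}. Let $d=2$ and $2\le s\le m$, or let $d\ge3$ and $s=m$. The $H^s$ error of the GP method is $\asymp N^{-\sigma/d}$. For each sufficiently large fixed $C_*$, the following statements hold.
\begin{enumerate}
\item[(a)] The least $M$ with $E_s(u^*,M)\le C_*N^{-\sigma/d}$ is $\asymp N^{1-1/d}$, which is $\sqrt N$ on the disc. The SGP method reaches this accuracy with $O(N^{1-1/d})$ samples as inducing points.
\item[(b)] Inducing points drawn uniformly from the samples reach this accuracy with probability at least $1/2$ only if $M\gtrsim N$.
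\end{enumerate}
\end{corollary}

In this setting, the uniform rule of \cite{MY} therefore saves at most a constant factor.

\section{Beyond Boundary Refinement in Higher Dimensions}\label{secHigh}
Corollary~\ref{lowcor}(a) suggests that $M^{-\sigma/(d-1)}$ is a lower bound for all $d$ and $s$. This is false.

\begin{theorem}\label{cascade}
Let $d\ge3$ and $m-s>d^2/(2d-4)$. There is $\alpha=\alpha(d,m,s)>\sigma/(d-1)$ such that $E_s(u,M)\lesssim M^{-\alpha}$ for every $u\in C^\infty(\overline\Omega)$.
\end{theorem}

For $3\le d\le6$ the condition reads $m-s\ge5$. The theorem concerns best approximation from $\U_Q$. We do not claim this rate for the minimizer of \eqref{sgp}.

The proof reduces to a statement about cubature. Put $n=d-1$. Let $\Lambda$ multiply spherical harmonics of degree $l$ by $l+(d-2)/2$. Up to an additive constant, $\Lambda$ is the Dirichlet-to-Neumann map of the ball. The classical optimal error for integrating $F\in H^\sigma(S)$ from $M$ values is $M^{-\sigma/n}$. The next proposition shows that values of $F$ and $\Lambda F$ together give a better exponent. It is proved in Appendix~\ref{appCas}.

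\begin{pro}\label{cub}
Let $n\ge2$ and $\sigma>n(n+3)/(2n-2)$. There is an integer $k$ such that for every $\varepsilon>0$ there is $\eta>0$ with the following property. For $g\in C^\infty(S)$ and $M\ge1$, there are a set $Z\subset S$ of at most $C_{g,\varepsilon}M$ points and a signed measure $\mu$ on $Z$ such that
\begin{equation}\label{cub1}
\Big|\int_SgF-[\mu,\Lambda F]\Big|\le C_{g,\varepsilon}M^{-\sigma/n-\eta}\|F\|_{H^\sigma(S)}\qquad\text{whenever }F|_Z=0,
\end{equation}
and
\begin{equation}\label{cub2}
|[\mu,\varphi]|\le\varepsilon\|g\|_{C^k}\|\varphi\|_{C^{k+1}}\qquad\text{for all }\varphi\in C^\infty(S).
\end{equation}
\end{pro}

We also use the standard sampling inequality; see \cite{WR}, applied in charts for $S$. Let $D$ be $\Omega$ or $S$, let $X\subset D$ be quasi-uniform with small spacing $h$, and let $t>\frac12\dim D$. Then
\begin{equation}\label{sampling}
\|\varphi\|_{L^2(D)}^2+h^{2t}\|\varphi\|_{H^t(D)}^2\asymp h^{\dim D}\sum_{x\in X}|\varphi(x)|^2+h^{2t}\|\varphi\|^2_{H^t(D)}.
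\end{equation}

\begin{proof}[Proof of Theorem~\ref{cascade}]
The hypothesis on $m-s$ is equivalent to the hypothesis on $\sigma$ in Proposition~\ref{cub}. Put $t=2m-s$, so that $t>m+d/2$. Let $\psi=\K w$ with $\|w\|_{H^s(\Omega)^*}\le1$. By \eqref{lift}, $\psi$ is bounded in $H^t(\{|x|<2\})$, and in particular it is $C^m$ across $S$.

\textbf{Step 1.} We find a boundary quantity $F$ such that both $F$ and $\Lambda F$ are essentially local expressions in $\psi$. Outside $\Omega$, the function $\psi$ is polyharmonic and has finite energy. Its components of spherical degree $l\ge m$ are therefore combinations of $r^{2-d-l+2i}$, $0\le i<m$. These are annihilated by
\[
\prod_{i=0}^{m-1}\Big(r\partial_r+\frac{d-2}2-2i+\Lambda\Big)=P_0+\Lambda P_1 ,
\]
where $P_0$ and $P_1$ are polynomials in $r\partial_r$ and $\Lambda^2$. Since $\Lambda^2=-\Delta_S+(d-2)^2/4$, they are differential operators, of orders $m$ and $m-1$. Set
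\begin{equation}\label{defF}
F=P_1\psi|_S=m\,\partial_r^{m-1}\psi+\sum_{j\le m-2}D_j\partial_r^j\psi,\qquad R=P_0\psi|_S+\Lambda F ,
\end{equation}
where the $D_j$ are polynomials in $\Delta_S$. Then $\|F\|_{H^\sigma(S)}\lesssim1$, and $R$ is a spherical polynomial of degree less than $m$. Let $(\Theta_i)$ be an orthonormal basis of spherical harmonics for these polynomials. The exterior Dirichlet problem separates in spherical harmonics, so each component of $\psi$ outside $\Omega$ is a linear function of its $m$ Dirichlet data. Hence
\begin{equation}\label{Rbound}
\|R\|_{C^{k+1}}\lesssim\sum_i\sum_{j<m}\Big|\int_S\Theta_i\,\partial_r^j\psi\Big| .
\end{equation}

\textbf{Step 2.} Let $Z_M$ be the union of quasi-uniform sets of about $M$ points in $\Omega$ and in $S$, and of the sets given by Proposition~\ref{cub} for $g=g_{m-1}$ and for each $g=\Theta_i$. Suppose that all derivatives of $\psi$ of order at most $m$ vanish on $Z_M$. By \eqref{sampling} and the trace theorem,
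\begin{equation}\label{easy}
\|\psi\|_{L^2(\Omega)}\lesssim M^{-t/d},\qquad\|\partial_r^j\psi\|_{L^2(S)}\lesssim M^{-(\sigma+1)/n}\quad(j\le m-2).
\end{equation}
Let $\alpha=\min\{\sigma/n+\eta,\ (\sigma+1)/n,\ t/d\}$. We have $t/d>\sigma/n$ because $m(d-2)+s>d/2$. Thus $\alpha>\sigma/n$.

Let $g$ be any of the finitely many densities above. Moving the $D_j$ onto $g$ in \eqref{defF} and using \eqref{easy}, we get $\int_SgF=m\int_Sg\,\partial_r^{m-1}\psi+O(M^{-\alpha})$. On $Z_M\cap S$ we have $F=0$ and $\Lambda F=R$. So \eqref{cub1} and \eqref{cub2} give
\begin{equation}\label{top}
m\Big|\int_Sg\,\partial_r^{m-1}\psi\Big|\le\varepsilon\|g\|_{C^k}\|R\|_{C^{k+1}}+C_{g,\varepsilon}M^{-\alpha}.
\end{equation}
Insert \eqref{top} with $g=\Theta_i$, together with \eqref{easy}, into \eqref{Rbound}. If $\varepsilon$ is small in terms of $d,m,s$, we can absorb the terms containing $R$ and obtain $\|R\|_{C^{k+1}}\lesssim M^{-\alpha}$. Now \eqref{top} with $g=g_{m-1}$, \eqref{easy} and \eqref{green} yield $|\LL_u(\psi)|\lesssim M^{-\alpha}$.

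\textbf{Step 3.} By the Hahn--Banach theorem, there is a linear combination $T$ of derivatives of order at most $m$ at points of $Z_M$ such that $|(\LL_u-T)(\K w)|\lesssim M^{-\alpha}\|w\|$ for all $w\in H^s(\Omega)^*$. The derivatives of order $m$ of $H^t$ functions are H\"older continuous. Hence $T$ is a limit in $H^t(\Omega)^*$ of difference quotients that use $\binom{m+d}d$ points of $\Omega$ for each point of $Z_M$. So the same bound holds with $T$ replaced by a measure $\nu$ on $O(M)$ points of $\Omega$. Since $[w,u-\K\nu]=(\LL_u-\nu)(\K w)$, we conclude that $\|u-\K\nu\|_{H^s(\Omega)}\lesssim M^{-\alpha}$.
\end{proof}

\begin{remark}\label{sat}
If $f_u\not\equiv0$, the second term of \eqref{refine} is a lower bound in every dimension. Take a cube in $\Omega$ on which $|f_u|\ge c$, and divide it into at least $2M$ cubes of side $H\asymp M^{-1/d}$. Let $\psi$ be the sum of a rescaled bump of height one in each open cube that misses $Y$. For $v\in\U_Q$, integration by parts gives
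\[
1\lesssim|\LL_u(\psi)|=|\langle u-v,\psi\rangle_{\mathcal B}|\lesssim H^{s-2m}\|u-v\|_{H^s(\Omega)}.
\]
The optimal exponent in Theorem~\ref{cascade} thus lies in $\big(\frac\sigma{d-1},\frac{2m-s}d\big]$. On the disc, if also Assumption~\ref{nondeg} holds, Corollary~\ref{lowcor} and Lemma~\ref{approx} show that \eqref{refine} is the exact order of $E_s(u,M)$ for all $0\le s\le m$.
\end{remark}

\section{Conclusion and Future Work}\label{secCon}
For the polyharmonic kernel on the disc, under the assumptions of Corollary~\ref{law}, good placement reduces the number of inducing points from order $N$ to order $\sqrt N$, and no placement does better. In higher dimensions, the rate of boundary refinement is optimal in the RKHS norm and is not optimal in sufficiently weak norms.

Several questions remain. Our gain in Theorem~\ref{cascade} is not explicit and the clusters are badly conditioned, so we do not propose the cascade as a practical scheme. We do not know whether the exponent $(2m-s)/d$ can be reached. The planar bound for $s<m$ and the cascade both use exact formulas for polyharmonic functions outside a ball. It would be useful to extend them to other domains and to Mat\'ern kernels.

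\appendix

\section{Proof of the Lower Bound}\label{appLow}
The following lemma assumes no separation between the points.

\begin{lemma}\label{outer}
Let $k\ge1$ and $0<\ell<1$. Let $E$ be a finite subset of the unit circle $S$ with $\ell\,\#E\le\varepsilon\le1$. There is a function $B$, holomorphic in the unit disc and $C^{k-1}$ on its closure, such that for $0\le i<k$,
\[
B^{(i)}|_E=0,\qquad\|B^{(i)}\|_{L^2(S)}\le C_k\ell^{-i},\qquad\|B-1\|^2_{L^2(S)}\le C_k\varepsilon .
\]
\end{lemma}

\begin{proof}
For $j\ge0$, let $t_j=2^{-j}\ell$ and let $E_j$ be a maximal $t_j$-separated subset of $E$. For $|\zeta|\le1$ with $\zeta\notin E$, define
\[
A_j(\zeta)=\sum_{y\in E_j}\frac{t_j}{1+t_j-\bar y\zeta},\qquad A=\sum_{j\ge0}A_j,\qquad B=e^{-7kA}.
\]
Put $\delta=\min\{\ell,\dist(\zeta,E)\}$ and $W(\zeta)=\sum_{y\in E}(1+|\zeta-y|/\ell)^{-2}$.

Every term of $A$ has positive real part. If $\delta<\ell$ and $t_j\ge\delta$, some $y\in E_j$ satisfies $|\zeta-y|\le2t_j$, and its term has real part at least $1/9$. Hence $\operatorname{Re}A\ge\frac19\log_2(\ell/\delta)$, and $|B|\le(\delta/\ell)^k$.

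For $i\ge1$ we have $|A_j^{(i)}|\lesssim\sum_{y\in E_j}t_j(t_j+|\zeta-y|)^{-i-1}$. Since $E_j$ is $t_j$-separated and $|\zeta-y|\ge\delta$, this sum is $\lesssim\max\{t_j,\delta\}^{-i}$. Since $\delta/|\zeta-y|\le2(1+|\zeta-y|/\ell)^{-1}$, it is also $\lesssim\delta^{-i}(t_j/\delta)W$. Summing the smaller of the two bounds over $j$ gives $|A^{(i)}|\lesssim\delta^{-i}\log(2+W)$. Therefore
\[
|B^{(i)}|\lesssim\ell^{-i}(\delta/\ell)^{k-i}\log^i(2+W),\qquad0\le i<k .
\]
So $B^{(i)}$ extends continuously by zero to $E$. The $L^2$ bounds follow from $\log^{2i}(2+W)\lesssim1+W$ and $\int_SW\lesssim\ell\,\#E\le1$. Finally, $0\le A(0)\le2\varepsilon$ and $|B|\le1$. Thus the mean of $|B-1|^2$ over $S$ is at most $2-2B(0)\le28k\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $E\subset S$ be the radial projection of $Y\cap\{1-\ell<|x|<1\}$. Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. If $\psi\in\mathcal B$ is annihilated by all the inducing functionals, then \eqref{green} gives
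\begin{equation}\label{dual}
\LL_u(\psi)=\langle u-v,\psi\rangle_{\mathcal B}\qquad\text{for all }v\in\U_Q .
\end{equation}
We construct such a $\psi$ in each case.

\textbf{Step 1.} Let $s=m$. Choose $\xi:S\to[0,1]$ equal to $0$ within distance $\ell$ of $E$, equal to $1$ beyond distance $3\ell$, and with derivatives of order $i$ bounded by $C\ell^{-i}$. In polar coordinates $(r,\theta)$, set
\[
\psi=(r^2-1)^{m-1}\chi\big((r-1)/\ell\big)\,g_{m-1}(\theta)\,\xi(\theta).
\]
This function vanishes near $Y\cap\Omega$, and its derivatives of order at most $m-2$ vanish on $S$. So \eqref{dual} applies. The set $\{\xi\ne1\}$ has measure $O(\varepsilon)$. Hence, for small $\varepsilon$,
\[
\LL_u(\psi)=2^{m-1}(m-1)!\int_Sg_{m-1}^2\,\xi+O(\ell^m)\ge c .
\]
Since $\|\psi\|_{\mathcal B}\lesssim\ell^{-1/2}$, we get $\|u-v\|_\U\gtrsim\ell^{1/2}$.

\textbf{Step 2.} Now let $d=2$, and identify $\R^2$ with $\mathbb C$. By Assumption~\ref{nondeg}, there are $l\ge m$ and $a\in\mathbb C$ with $\int_Sg_{m-1}\operatorname{Re}(az^{-l})=1$. Take $B$ from Lemma~\ref{outer} with $k=3m+2$. Define
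\[
\psi(z)=(|z|^2-1)^{m-1}\operatorname{Re}\big(az^{-l}B(1/z)\big),\qquad|z|\ge1 .
\]
This is a harmonic function times a polynomial of degree $m-1$ in $|z|^2$, so $\Delta^m\psi=0$ for $|z|>1$. Let $\psi_j(\theta)=\partial_r^j\psi(1,\theta)$, which is zero for $j\le m-2$. Inside the disc, set
\[
\psi(r,\theta)=\chi\big((r-1)/\ell\big)\sum_{j=m-1}^{2m}\frac{(r-1)^j}{j!}\,\psi_j(\theta).
\]
For $i\le2m$, the function $\partial_\theta^i\psi_j$ involves derivatives of $B$ of order at most $i+j-m+1<k$. Thus $\psi\in C^{2m}(\R^2)$, and its derivatives of order at most $2m$ vanish on every radius ending in $E$. It follows that $\psi$ is annihilated by all the inducing functionals. At infinity $\nabla^j\psi=O(|z|^{m-2-j})$, so $\psi\in\mathcal B$.

Let $t=2m-s$. Lemma~\ref{outer} gives $\|\partial_\theta^i\psi_j\|_{L^2(S)}\lesssim\ell^{m-1-i-j}$. Therefore $\|\psi\|_{L^2(\Omega)}\lesssim\ell^{m-1/2}$ and $\|\psi\|_{H^t(\Omega)}\lesssim\ell^{m-1/2-t}=\ell^{-\sigma}$. For the exterior, write $a\zeta^lB(\zeta)=\sum_{j\ge l}\beta_j\zeta^j$. The functions $(r^2-1)^{m-1}z^{-j}$ are orthogonal in $H^t(\{1<r<2\})$ and have norms $\lesssim j^\sigma$. Interpolating the bounds of the lemma gives $\sum_j|\beta_j|^2j^{2\sigma}\lesssim\ell^{-2\sigma}$. Altogether,
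\begin{equation}\label{psinorm}
\|\psi\|_{H^{2m-s}(\{|z|<2\})}\lesssim\ell^{-\sigma}.
\end{equation}

\textbf{Step 3.} By the last estimate of Lemma~\ref{outer},
\[
\LL_u(\psi)=2^{m-1}(m-1)!\,\big(1+O(\sqrt\varepsilon)\big)+O(\ell^{m-1/2})\ge c
\]
for small $\varepsilon$. Let $e=u-v$ and $w=(-\Delta)^m\psi$. Then $w$ is supported in $\overline\Omega$, and $[\lambda_i,\psi]=0$ for all $i$. We claim that $\langle e,\psi\rangle_{\mathcal B}=\int_\Omega we$. This holds if $e$ is multiplied by a smooth cutoff at a large radius $\rho$. By Poincar\'e's inequality on dyadic annuli, the mean of $|\nabla^je|$ over $|z|\asymp\rho$ is $O(\rho^{m-1-j}\log\rho)$ for $j<m$. Since $\nabla^m\psi=O(|z|^{-2})$, the terms in which the cutoff is differentiated are $O(\rho^{-1}\log\rho)$, and the claim follows.

Now \eqref{dual}, the Sobolev extension theorem and \eqref{psinorm} give
\[
c\le\int_\Omega we\lesssim\|w\|_{H^{-s}(\R^2)}\|e\|_{H^s(\Omega)}\lesssim\ell^{-\sigma}\|e\|_{H^s(\Omega)}.\qedhere
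\]
\end{proof}

\section{Proof of the Error Bound for the Solver}\label{appSol}
The next lemma adapts the schemes of \cite{DR,H2} to the norms that we need.

\begin{lemma}\label{approx}
Suppose that Assumption~\ref{samples} holds, and put $H=h^{1-1/d}$. There is $Y_h\subset X_\Omega$ with $\#Y_h\lesssim h^{1-d}$ such that each $u\in C^\infty(\overline\Omega)$ has an approximant $v\in\operatorname{span}\{K(\cdot,y):y\in Y_h\}$ with
\[
\|u-v\|_{H^s(\Omega)}\lesssim H^{2m-s}+h^{m-s+1/2}\quad(0\le s\le m),\qquad\|u-v\|_{L^2(S)}\lesssim h^m .
\]
\end{lemma}

\begin{proof}
Let $Y_h$ consist of a maximal $H$-separated subset of $X_\Omega$ and of all points of $X_\Omega$ within distance $Ch$ of $S$, for a large constant $C$. Local polynomial reproduction \cite[Theorems 3.14 and 11.8]{Wendland} provides measures on $Y_h$, measurable in $x$, of two kinds.
\begin{itemize}
\item For $x\in\Omega$, a measure $\nu_x$ that agrees with $\delta_x$ on $\Pi_{2m}$, is supported within $CH$ of $x$, and has total variation at most $C$.
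\item For $x\in S$ and $j<m$, a measure $\nu_{x,j}$ that agrees with $\delta_x\circ\partial_r^j$ on $\Pi_{2m}$, is supported within $Ch$ of $x$, and has total variation at most $Ch^{-j}$.
\end{itemize}
Put $\nu=\int_\Omega f_u(x)\nu_x\,dx+\sum_j\int_Sg_j(x)\nu_{x,j}\,dx$ and $v=\K\nu$. Write $u-v=\K(\LL_u-\nu)=e_1+e_2$, where $e_1$ comes from the interior term and $e_2$ from the boundary terms.

Let $m\le t\le2m$. Apply the Bramble--Hilbert lemma, the Sobolev embedding and the trace theorem on patches of diameter $CH$ and $Ch$, and sum over the patches. As functions of $x$, the local errors satisfy
\[
\big\|\psi-[\nu_x,\psi]\big\|_{L^2(\Omega)}\lesssim H^t\|\psi\|_{H^t(\Omega)},\qquad
\big\|\partial_r^j\psi-[\nu_{x,j},\psi]\big\|_{L^2(S)}\lesssim h^{t-j-1/2}\|\psi\|_{H^t(\Omega)}.
\]
Take $\psi=\K w$ and $t=2m-s$, and use \eqref{lift}. This gives $\|e_1\|_{H^s}\lesssim H^{2m-s}$ and $\|e_2\|_{H^s}\lesssim h^{m-s+1/2}$. In particular $\|e_2\|_{L^2(S)}^2\lesssim\|e_2\|_{L^2}\|e_2\|_{H^1}\lesssim h^{2m}$.

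To bound $e_1$ on $S$, we use that for $x'\in\overline\Omega$,
\[
\big|K(x,x')-[\nu_x,K(\cdot,x')]\big|\lesssim H^{2m-d}(1+|x-x'|/H)^{-d-1}.
\]
For $|x-x'|\ge2CH$ this is Taylor's theorem. For the remaining $x$ it holds because $\Phi(z)-H^{2m-d}\Phi(z/H)\in\Pi_{2m}$. Integrating in $x$ gives $|e_1(x')|\lesssim H^{2m}\le h^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{solver}]
Multiply the objective in \eqref{sgp} by $h^d$ and write it as $\mathcal D(u)+h^{2m-4}\|u\|_\U^2$. For $e=u-u^*$, set
\[
\|e\|_h^2=\|e\|^2_{H^2(\Omega)}+h^{-3}\|e\|^2_{L^2(S)}+h^{2m-4}\|e\|_\U^2 .
\]
By interpolation,
\begin{equation}\label{interp}
\|e\|_{H^s(\Omega)}\lesssim h^{2-s}\|e\|_h,\qquad2\le s\le m .
\end{equation}

\textbf{Step 1.} We show that, for $u$ in any fixed ball of $\U$,
\begin{equation}\label{equiv}
\mathcal D(u)+h^{2m-4}\|e\|_\U^2\asymp\|e\|_h^2 .
\end{equation}
On such a ball $\boldsymbol Lu$ is uniformly bounded. Since $\tau$ is locally Lipschitz, $\dist(\boldsymbol Lu(x),\mathcal V_x)\asymp|\mathcal Pu(x)|$. We also have $\|\mathcal Pu\|_{L^2}\lesssim\|e\|_{H^2}$. As $m-2>d/2$, composition with $\tau$ is locally Lipschitz on $H^{m-2}$, so $\|\mathcal Pu\|_{H^{m-2}}\lesssim\|e\|_\U$. Apply \eqref{sampling} to $\mathcal Pu$ with $t=m-2$, and to $e|_S$ with $t=m-\frac12$. The left side of \eqref{equiv} is then comparable to
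\[
\|\mathcal Pu\|^2_{L^2(\Omega)}+h^{-3}\|e\|_{L^2(S)}^2+h^{2m-4}\|e\|_\U^2 .
\]
This is comparable to $\|e\|_h^2$, by Assumption~\ref{stable} and the inequality $\|e\|_{H^{3/2}(S)}\lesssim h^{-3/2}\|e\|_{L^2(S)}+h^{m-2}\|e\|_\U$.

\textbf{Step 2.} By \eqref{green}, the trace inequality and \eqref{interp},
\begin{equation}\label{bias}
h^{2m-4}|\langle u^*,e\rangle_\U|\lesssim h^{2m-4}\|e\|_{H^{m-1}}^{1/2}\|e\|_{H^m}^{1/2}\lesssim h^{m-3/2}\|e\|_h .
\end{equation}
Let $v$ be the approximant of $u^*$ from Lemma~\ref{approx}, and put $e_v=v-u^*$ and $e^\dagger=u^\dagger-u^*$. Since $H\le\sqrt h$, we have $\|e_v\|_h\lesssim h^{m-3/2}$. So $\|v\|_\U\lesssim1$ and $\mathcal D(v)\lesssim h^{2m-3}$. Minimality of $u^\dagger$ gives
\begin{equation}\label{minimal}
\mathcal D(u^\dagger)+h^{2m-4}\|u^\dagger\|_\U^2\le\mathcal D(v)+h^{2m-4}\|v\|_\U^2 .
\end{equation}
In particular $\|u^\dagger\|_\U\lesssim1$, so \eqref{equiv} applies to $u^\dagger$. Expand both squared norms in \eqref{minimal} around $u^*$, and use \eqref{equiv} and \eqref{bias}. We obtain
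\[
\|e^\dagger\|_h^2\lesssim\|e_v\|_h^2+h^{m-3/2}\big(\|e_v\|_h+\|e^\dagger\|_h\big).
\]
Hence $\|e^\dagger\|_h\lesssim h^{m-3/2}$, and \eqref{interp} gives the claim. A minimizer of the GP method satisfies $\mathcal D(u^\dagger)=0$ and $\|u^\dagger\|_\U\le\|u^*\|_\U$. So it satisfies \eqref{minimal} with $v=u^*$, and the same argument applies.
\end{proof}

\section{Proofs for the Cascade}\label{appCas}
We first work in $\R^n$ with $|D|=(-\Delta)^{1/2}$. All measures in this appendix are signed and finitely supported. Away from the origin, $|D|\delta_0$ is a nonzero multiple of $\kappa(x)=|x|^{-n-1}$. Define $q$ by $1/q=1/2+\sigma/n$. The hypothesis of Proposition~\ref{cub} says that
\begin{equation}\label{qcond}
q<\frac{n-1}{n+1},
\end{equation}
and it implies $\sigma>n/2+1$.

The first lemma is a density statement of the kind studied in \cite{AK,A}. We include a proof because we also need the measure to be small.

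\begin{lemma}\label{wolff}
Let $\varphi\in L^q(\R^n)$, $k>n/q$ and $\varepsilon>0$. There is a measure $\mu$ that annihilates $\Pi_k$ and satisfies
\[
\int_{\R^n}|\varphi-\kappa*\mu|^q\le\varepsilon,\qquad\int(1+|y|)^{k+1}\,d|\mu|(y)\le\varepsilon .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $I=\int_{\R^n}(|1-\kappa|^q-1)$ and $a=n/(n+1)$. The integral converges absolutely because $q<a$. Substitute $y=\kappa(x)$, integrate by parts, and replace $y$ by $1/y$ on $(1,\infty)$. With positive constants $c_1,c_2$, this gives
\[
I=c_1\int_0^\infty(|1-y|^q-1)\,y^{-a-1}\,dy=c_2\int_0^1(1-y)^{q-1}\big(y^{a-q-1}-y^{-a}\big)\,dy .
\]
By \eqref{qcond} we have $a-q-1>-a$. Hence $I<0$.

Let $P(x)=\sum_{j\in\Z^n}\kappa(x-j)$, and let $\vartheta(t)$ be the integral of $|1-t^{n+1}P|^q$ over $[-\frac12,\frac12]^n$. On this cube $P=\kappa+O(1)\lesssim\kappa$. Substitute $x=tz$ and apply dominated convergence, using $\big||1-y|^q-1\big|\lesssim\min\{y,y^q\}$ for $y>0$. We get $\vartheta(t)=1+t^n(I+o(1))$ as $t\to0$. Fix $t$ with $\vartheta:=\vartheta(t)<1$.

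\textbf{Step 2.} Suppose that $\varphi$ is continuous with compact support. Let $\mu_h=(th)^{n+1}\sum_j\varphi(hj)\delta_{hj}$, which has total variation $O(h)$. The function $\varphi$ is uniformly continuous, the tails of the sum $P$ are uniformly small, and $\inf P>0$. Hence, uniformly in $x$ as $h\to0$,
\[
\kappa*\mu_h(x)=t^{n+1}\big(\varphi(x)+o(1)\big)P(x/h).
\]
Let $\nu_h$ be the measure on a fixed unisolvent set that agrees with $\mu_h$ on $\Pi_k$. Its total variation is also $O(h)$. On a large fixed ball, $\kappa*\nu_h\to0$ in $L^q$. Outside that ball, $|\kappa*(\mu_h-\nu_h)|\lesssim h|x|^{-k}$. Averaging the periodic factor, we obtain
\[
\int|\varphi-\kappa*(\mu_h-\nu_h)|^q\longrightarrow\vartheta\int|\varphi|^q .
\]

Continuous functions with compact support are dense in $L^q$. So for any $\varphi\in L^q$ we can reduce $\int|\varphi|^q$ by the factor $(1+\vartheta)/2$, by subtracting $\kappa*\mu$ for a measure $\mu$ that annihilates $\Pi_k$ and has arbitrarily small weighted variation. Finitely many repetitions prove the lemma.
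\end{proof}

Let $\omega^1,\dots,\omega^{2^n-1}$ be the real Meyer wavelets \cite{Meyer}. They are Schwartz functions whose Fourier transforms have compact support away from $0$. The functions $r^{-n/2}\omega^e(\cdot/r-j)$, with $r\in2^\Z$ and $j\in\Z^n$, form an orthonormal basis of $L^2$. For $\iota=(e,r,j)$ and a tempered distribution $T$, put
\[
c_\iota(T)=r^{\sigma-n/2}\,[T,\omega^e(\cdot/r-j)],\qquad\Sigma_p(T)=\sup_{x_0\in\R^n}\sum_\iota\big|c_\iota\big(T(\cdot-x_0)\big)\big|^p .
\]
The wavelet characterization of Sobolev spaces gives
\begin{equation}\label{pair}
|[T,F]|\lesssim\Big(\sum_\iota|c_\iota(T)|^2\Big)^{1/2}\|F\|_{H^\sigma(\R^n)},\qquad T\in H^{-\sigma}(\R^n).
\end{equation}
For $p\le1$, the functional $\Sigma_p$ is subadditive and translation invariant. For $\rho\in2^\Z$ it satisfies
\begin{equation}\label{scale}
\Sigma_p\big(T(\cdot/\rho)\big)=\rho^{(\sigma+n/2)p}\,\Sigma_p(T).
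\end{equation}

Fix $\chi\in C_c^\infty(\R^n;[0,1])$ equal to $1$ near $0$. Let $k_0=\lceil\sigma\rceil$, let $L>2n/q$ be an even integer, and let $k=k_0+L+n+2$. We call $T$ \emph{standard} if
\[
T=f+\beta\chi\,|D|\delta_0,\qquad|\beta|\le1,\qquad|\nabla^if(x)|\le(1+|x|)^{-k}\quad(0\le i\le k).
\]

\begin{lemma}\label{standard}
For every standard $T$ there is a measure $\nu$ with $\Sigma_p(T-\nu)\le C$ for all $q/2\le p\le q$. The constant does not depend on $T$.
\end{lemma}

\begin{proof}
Let $\nu$ be the measure on a fixed unisolvent set that agrees with $T$ on $\Pi_{k_0}$. Its total variation is bounded. The estimates below hold for all $j\in\R^n$, so they cover all translations.

Let $r\le1$. A unit mass at $y$ has coefficients $\lesssim r^{\sigma-n/2}(1+|j-y/r|)^{-L}$. Since $|D|\omega^e$ is a Schwartz function, $|D|\delta_0$ has coefficients $\lesssim r^{\sigma-n/2-1}(1+|j|)^{-L}$. The remaining part of $T$ is $f-\beta(1-\chi)|D|\delta_0$, whose derivatives of order $L$ are $\lesssim(1+|x|)^{-L}$. Since $\omega^e$ is $\Delta^{L/2}$ of a Schwartz function, the coefficients of this part are $\lesssim r^{\sigma+n/2+L}(1+r|j|)^{-L}$.

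For $r>1$, subtract from $\omega^e(\cdot/r-j)$ its Taylor polynomial of degree $k_0$ at the origin. This gives $|c_\iota(T-\nu)|\lesssim r^{\sigma-n/2-k_0-1}(1+|j|)^{-L}$. All these bounds are $p$-summable, because $Lp>n$ and $n/2+1<\sigma\le k_0$.
\end{proof}

The next lemma is the step that the cascade repeats. It exchanges one wavelet for finitely many point functionals and a smaller remainder.

\begin{lemma}\label{relation}
For every small $\varepsilon>0$ there are $p\in(q/2,q)$ and measures $\nu^e,\mu^e$ such that
\[
R^e:=\omega^e-\nu^e-|D|\mu^e\quad\text{satisfies}\quad\Sigma_p(R^e)\le\tfrac12\quad\text{for each }e .
\]
Moreover, $\mu^e$ annihilates $\Pi_k$ and $\int(1+|y|)^{k+1}d|\mu^e|\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
Lemma~\ref{wolff} gives such a $\mu^e$ for which $T=\omega^e-|D|\mu^e$ coincides, off the support of $\mu^e$, with a smooth function $G$ satisfying $\int|G|^q\le\varepsilon$. For small $\rho\in2^\Z$, write
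\[
T=T_0+T_\infty+\sum_{y\in\operatorname{supp}\mu^e}T_y,\qquad T_y=\chi\Big(\frac{\cdot-y}\rho\Big)T,\qquad T_\infty=\big(1-\chi(\rho\,\cdot)\big)T .
\]
Then $T_0\in C_c^\infty$ and $|T_0|\le|G|$. We apply Lemma~\ref{standard} and \eqref{scale} to each piece, and record the value of $\Sigma_q$ that remains after subtracting a measure.

The distribution $T_y(y+\rho\,\cdot)$ is $O(\rho^{-n-1})$ times a standard one, so $T_y$ contributes $O(\rho^{(\sigma-n/2-1)q})$. The moment conditions give $\nabla^iG=O(|x|^{-k-i})$ at infinity. So $T_\infty(\cdot/\rho)$ is $O(\rho^k)$ times a standard distribution, and $T_\infty$ contributes $O(\rho^{(k-\sigma-n/2)q})$. Fix $\rho$ so that these contributions total at most $\varepsilon$.

Split $T_0$ by a smooth partition of unity $\chi_0(\cdot/h-j)$, $j\in\Z^n$, with small $h\in2^\Z$. There are $O(h^{-n})$ nonzero pieces. After rescaling, piece $j$ is $C|T_0(hj)|+O(h)$ times a standard distribution, where $C$ depends only on $\chi_0$ and $k$. Since $(\sigma+n/2)q=n$, these pieces contribute at most
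\[
C\sum_jh^n\big(|T_0(hj)|+O(h)\big)^q\longrightarrow C\int|T_0|^q\le C\varepsilon\qquad(h\to0).
\]

Let $\nu^e$ be the sum of all the subtracted measures. For small $\varepsilon$ and then small $h$, we get $\Sigma_q(R^e)\le1/4$. There are finitely many pieces, so also $\Sigma_{q/2}(R^e)<\infty$. H\"older's inequality now gives $\Sigma_p(R^e)\le1/2$ for all $p<q$ close to $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cub}]
\textbf{Step 1.} Let $g$ be smooth and supported in a fixed ball of $\R^n$, with $\|g\|_{C^k}\le1$. By Lemma~\ref{standard}, there is a measure $\nu_0$ such that $T=g-\nu_0$ satisfies $\sum_\iota|c_\iota(T)|^p\le C_0$. Here $p$ comes from Lemma~\ref{relation}, and $C_0\ge1$ does not depend on $\varepsilon$.

Fix the threshold $M^{-1/p}$. While some coefficient $\beta=c_\iota(T)$, $\iota=(e,r,j)$, exceeds it in modulus, replace $T$ by
\[
T-\beta\,r^{-\sigma-n/2}(\omega^e-R^e)(\cdot/r-j).
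\]
The term with $\omega^e$ deletes the coefficient $\beta$ and changes no other. By \eqref{scale}, the term with $R^e$ adds at most $|\beta|^p/2$ to $\sum_\iota|c_\iota(T)|^p$. So each replacement lowers this sum by at least $|\beta|^p/2$. The process therefore stops after at most $2C_0M$ replacements. The coefficients used satisfy $\sum|\beta|^p\le2C_0$, and hence $\sum|\beta|\le(2C_0)^{2/q}$.

At the end, $T=g-\nu-|D|\mu$ for measures $\nu,\mu$ on at most $C_\varepsilon M$ points. All coefficients of $T$ are below the threshold, so
\[
\Big(\sum_\iota|c_\iota(T)|^2\Big)^{1/2}\lesssim M^{1/2-1/p}=M^{-\sigma/n-\eta},\qquad\eta=\frac1p-\frac1q>0 .
\]
By \eqref{pair}, this is \eqref{cub1} on $\R^n$, with $|D|$ in place of $\Lambda$.

One replacement adds $\beta\,r^{1-\sigma+n/2}\int\varphi(r(j+y))\,d\mu^e(y)$ to $[\mu,\varphi]$. By Taylor's theorem and the properties of $\mu^e$, its modulus is
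\[
\lesssim\varepsilon|\beta|\,r^{1-\sigma+n/2}\min\{1,r^{k+1}\}\|\varphi\|_{C^{k+1}}\le\varepsilon|\beta|\,\|\varphi\|_{C^{k+1}} .
\]
Summing gives $|[\mu,\varphi]|\le C\varepsilon\|\varphi\|_{C^{k+1}}$, with $C$ independent of $\varepsilon$.

\textbf{Step 2.} We pass to the sphere. By a fixed partition of unity, we may assume that $g$ vanishes on a fixed cap around a pole. Let $\pi:\R^n\to S$ be the inverse stereographic projection from that pole, with conformal factor $\varrho=2/(1+|x|^2)$. Put $\widetilde F=\varrho^{(n-1)/2}F\circ\pi$. The Kelvin transform of the harmonic extension of $F$ gives the standard identity
\[
|D|\widetilde F=\varrho^{(n+1)/2}(\Lambda F)\circ\pi .
\]
A change of variables gives $\int_SgF=\int_{\R^n}\widetilde g\,\widetilde F$, where $\widetilde g=\varrho^{(n+1)/2}g\circ\pi$.

By the chain rule, $\|\nabla\widetilde F\|_{H^{i-1}(\R^n)}\lesssim\|F\|_{H^i(S)}$ for integers $i\ge1$. By interpolation this also holds for $i=\sigma$. If $F$ vanishes at the pole, then $|\widetilde F|\lesssim(1+|x|)^{-n}\|F\|_{C^1}$, and so $\|\widetilde F\|_{H^\sigma(\R^n)}\lesssim\|F\|_{H^\sigma(S)}$.

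Apply Step 1 to a multiple of $\widetilde g$. Let $Z$ consist of the pole and the images under $\pi$ of the supports of $\nu$ and $\mu$. The image of the measure $\varrho^{(n+1)/2}\mu$ satisfies \eqref{cub1}. All derivatives of $\varrho$ and $\pi$ are bounded, so it also satisfies \eqref{cub2} with $C\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
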